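# A converse theorem for violation-free distributed optimization under nonseparable coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Violation-free distributed algorithms are usually designed for coupling constraints that are sums of local terms. This work shows that, up to approximation, limited communication forces this structure. We consider $N$ agents with bounded private data and a publicly known, possibly nonseparable constraint that is convex in the decisions and on which each agent has influence of order $1/N$. Suppose an algorithm on a randomly ordered line never violates the constraint, approximately preserves feasible nominal decisions, and uses $c$ bits per link. We prove that the feasible set is then approximately determined by $2^{O(c)}$ separable functions, independently of $N$. In the other direction, given a strictly feasible local backup policy, such a description with $M$ functions yields a violation-free, near-optimal algorithm with $O(\log M+\log N)$ bits per link for randomly placed agents. The term $\log N$ disappears if the constraint involves no private states. A deterministic version works for every connected network and placement at a polylogarithmic overhead. No rank condition is needed. Errors are averaged over the agents, constants depend on the accuracy and the local dimension, and local computation is unrestricted.

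## 1 Introduction

In safe multi-agent control and in resource allocation, the decisions of many agents must jointly satisfy constraints that cannot be violated, even temporarily. Liu et al. [1] showed how to meet this requirement for linear coupling constraints under a local rank condition. Their method divides each constraint among the agents through auxiliary variables, and it works on any network that connects the agents involved. They left open the removal of the rank condition and the treatment of nonlinear constraints.

The second question has two parts. One concerns nonlinear constraints that are still sums of local terms. The other concerns constraints with no such form, such as a bound on the disagreement within a formation or on an eigenvalue of a jointly controlled matrix. Any constraint can be enforced by collecting all data at one node, but the traffic then grows linearly with the number of agents. This work asks which constraints can be enforced with little communication, when the algorithm is arbitrary and the network is not tailored to the constraint.

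### 1.1 Related works

All-time feasibility has been achieved with auxiliary variables [1,2,3], safe gradient flows [4] and barrier functions [5,6]. These methods start from a given list of separable constraints, which may be nonlinear in [4]. Nonseparable constraints are studied in [7], where local terms depend on neighboring decisions, and in [8], where each agent estimates the entire decision vector. Neither work aims at all-time feasibility.

The communication lower bounds in [9,10,11] concern the hardest member of a problem class and do not identify which individual constraints are easy. Nisan and Segal [12] showed that protocols finding efficient allocations must reveal supporting prices. Cummings et al. [13] showed that a fully informed coordinator can approximately solve a program with $M$ separable constraints by broadcasting $M$ rounded prices.

The closest structural result that we know is due to Blais and Yoshida [14]. They proved that a property of Boolean functions is testable from constantly many random samples if and only if it is essentially determined by densities on constantly many parts of the domain. Their hypothesis is that the algorithm sees almost none of the input. Here, every agent sees its own data and the total traffic may be linear in $N$. The structure comes instead from the requirement that the constraint is never violated. A converse of a similar spirit holds for turnstile streaming algorithms [15].

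### 1.2 Our contribution

We measure a constraint by the least number $M$ of separable functions with the following property: an allocation that uses about no more of these $M$ "resources" than some feasible allocation is itself nearly feasible. For publicly known constraints that are convex in the decisions and suitably Lipschitz (Assumption 1), we prove the following.

- i) **Necessity (Theorem 2, the main result).** Suppose a violation-free algorithm on a randomly ordered line approximately preserves feasible nominal decisions and uses $c$ bits per link. Then $\log M=O(c)$. On a square grid, $\log M=O(c^2)$.
- ii) **Sufficiency (Theorems 1 and 3).** Given a strictly feasible local backup policy, $O(\log M+\log N)$ bits per link suffice on any connected network with randomly placed agents. For an arbitrary placement, $O(\log(2M)\log^4N)$ bits suffice deterministically.

The constants depend polynomially on the inverse accuracy and the local dimension. For each individual constraint satisfying the assumptions, the two directions determine the communication on a randomly ordered line, up to these constants, a rescaling of the accuracy and the additive $\log N$ (Corollary 1). To our knowledge, no such characterization was known.

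The proof of necessity combines the cut-and-paste property of protocols [16], an entropy argument from correlation rounding [17], and Marton's inequality [18]. The algorithms are assembled from known tools: online gradient descent [19], random partitioning of allocation problems [20], and mergeable summaries [21].

### 1.3 Paper organization and notation

Section 2 states the problem. Section 3 introduces separable descriptions and the algorithm, and Section 4 proves the converse. Section 5 treats deterministic algorithms, Section 6 gives examples, and Section 7 concludes.

The norm $\|\cdot\|$ is Euclidean. Entropy $H$ and relative entropy $\mathrm{KL}$ are in nats. For a set $W$ of agents, $a_W=(a_i)_{i\in W}$. A subset of $\mathbb R^d$ of diameter at most one contains a $\gamma$-net with at most $(3/\gamma)^d$ points, for $0<\gamma\le1$. Constants hidden by $O(\cdot)$ in theorems are absolute.

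## 2 Problem statement

### 2.1 Basic setup

Each agent $i=1,\dots,N$, with $N\ge2$, privately holds a state $z_i\in\mathcal Z_i$ and a nominal decision $v_i\in\mathcal X_i$. The agents wish to solve

$$
\min_{x_i\in\mathcal X_i}\ f(x,v)=\frac1N\sum_{i=1}^N f_i(x_i,v_i)\qquad\text{s.t.}\quad F(z,x)\le0. \tag{1}
$$

The sets and the functions $f_i$ and $F$ are public. Several constraints are combined by taking their maximum. We denote the optimal value by $f^*$ and write $a_i=(z_i,x_i)\in\mathcal A_i=\mathcal Z_i\times\mathcal X_i$. The problem is *stateless* if every $\mathcal Z_i$ is a single point.

A function $\Psi$ on $\prod_{i\in W}\mathcal A_i$ is called *admissible* if it is convex in the decisions for fixed states and

$$
|\Psi(a)-\Psi(a')|\le\sum_{i\in W}\|a_i-a_i'\|.
$$

**Assumption 1.**

- i) Each $\mathcal A_i\subset\mathbb R^d$ is compact with diameter at most one, and $\mathcal X_i$ is convex.
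- ii) The function $NF$ is admissible.
- iii) Each $f_i$ takes values in $[0,1]$, is convex in $x_i$, and is $1$-Lipschitz in each argument.

**Assumption 2.** There are local policies $\bar x_i:\mathcal Z_i\to\mathcal X_i$ and a margin $\sigma\in(0,1]$ such that $F(z,\bar x(z))\le-\sigma$ for all $z$.

An algorithm that is feasible before any message arrives already provides such policies with $\sigma=0$. Assumption 2 adds a margin. It is not used in the converse theorem.

**Remark 1.** Every nonempty closed convex set $\mathcal K\subseteq\prod_i\mathcal X_i$ is the feasible set of a stateless constraint satisfying Assumption 1-ii), namely $F(x)=\min_{y\in\mathcal K}\frac1N\sum_i\|x_i-y_i\|$. The converse theorem therefore applies to all such sets, including those defined by equalities.

### 2.2 Communication network

The agents occupy the nodes of a connected undirected graph $\mathcal G$, one agent per node. Unless stated otherwise, the placement is uniformly random. We denote by $\omega$ the placement together with finitely many random coins. It is public and independent of the data $(z,v)$.

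An algorithm runs for a fixed number of synchronous rounds. In each round, an agent's messages and current decision are arbitrary functions of $\omega$, its own data and the messages received so far. The final decision is denoted by $x$.

The *history* of a link is the list of messages sent over it, including their rounds and directions. An algorithm has *load* at most $c$, for an integer $c\ge1$, if for each $\omega$ each link has at most $2^c$ possible histories as the data vary. This holds when at most $c$ bits in total cross each link on a fixed schedule.

**Definition 1.** An algorithm

- i) is *violation-free* if its decisions are feasible in every round, for all data and all $\omega$;
- ii) is *$\epsilon$-optimal* if $\mathbb E f(x,v)\le f^*+\epsilon$ for all data;
- iii) has *deviation* at most $\epsilon$ if $\mathbb E\frac1N\sum_i\|x_i-v_i\|\le\epsilon$ whenever $F(z,v)\le0$.

Property iii) is the basic requirement on a safety filter. It follows from $\epsilon$-optimality when $f_i=\|x_i-v_i\|$. By Jensen's inequality, it also follows from $\epsilon^2/2$-optimality for the cost $f_i=\frac12\|x_i-v_i\|^2$ used in the control application of [1].

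We call $\mathcal G$ *$(w,\kappa)$-divisible* if its nodes can be split into groups of size at most $w$ with at most $\kappa N$ links between different groups. A line is $(w,1/w)$-divisible and a square grid is $(k^2,2/k)$-divisible, for all positive integers $w$ and $k$.

## 3 Problem reformulation and algorithm

### 3.1 Separable descriptions

A *separable function* is a function $g(a)=\frac1N\sum_i g_i(a_i)$ in which each $g_i:\mathcal A_i\to[0,1]$ is admissible. Any admissible function on $\mathcal A_i$ can be shifted into $[0,1]$ by adding a constant.

**Definition 2.** Let $\delta>0$ and $\tau\in(0,1]$. Separable functions $g^{[1]},\dots,g^{[M]}$ form a *$(\delta,\tau)$-description* of the constraint if, for all $a$ and $a'$,

$$
F(a')\le0\ \text{ and }\ g^{[m]}(a)\le g^{[m]}(a')+\tau\ \ \forall m\quad\Longrightarrow\quad F(a)\le\delta .
$$

The least such $M\ge1$ is denoted by $M(\delta,\tau)$, and we set $M(\delta)=M(\delta,\delta/10)$.

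This number does not depend on the network or the costs. It is finite for $\tau<\delta$: take the functions $\frac1N\sum_i\|a_i-b_i\|$ with $b$ in a fine net of the feasible set. If $F=\max_m(g^{[m]}-b^{[m]})$ for constants $b^{[m]}$, then the $g^{[m]}$ themselves form a $(\tau,\tau)$-description.

A description replaces the constraint by systems of separable constraints that differ only in their right-hand sides.

**Proposition 1.** Suppose Assumptions 1 and 2 hold and a $(\delta,\tau)$-description is given. Let $F(a')\le0$, and let $y\in\prod_i\mathcal X_i$ satisfy

$$
g^{[m]}(z,y)\le g^{[m]}(a')+\tau,\qquad m=1,\dots,M. \tag{2}
$$

Then the decisions

$$
x_i=(1-\beta)y_i+\beta\bar x_i(z_i),\qquad \beta=\frac{\delta}{\delta+\sigma}, \tag{3}
$$

are feasible for (1), and $f(x,v)\le f(y,v)+\delta/\sigma$. Moreover, every feasible $y$ satisfies (2) for some $a'$ with $F(a')\le0$.

**Proof.** By Definition 2, $F(z,y)\le\delta$. Convexity gives $F(z,x)\le(1-\beta)\delta-\beta\sigma=0$. The cost bound follows from $\|x_i-y_i\|\le\beta\le\delta/\sigma$. For the last claim, take $a'=(z,y)$. ∎

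### 3.2 Local policies and algorithm

Fix a $(\delta,\tau)$-description with $M$ functions, and set

$$
\eta=\tau/7,\qquad T=\lceil\eta^{-2}\rceil,\qquad K=(M+1)^{T+1}.
$$

Agent $i$ rounds $(z_i,v_i)$ to a point $(\hat z_i,\hat v_i)$ of a public $\eta$-net of $\mathcal A_i$. This point is called its *record* and takes $\lceil d\log_2(3/\eta)\rceil$ bits. Define

$$
\psi_i^{[0]}=f_i(\cdot,\hat v_i),\qquad \psi_i^{[m]}=g_i^{[m]}(\hat z_i,\cdot),\quad m=1,\dots,M.
$$

Each word $\lambda\in\{0,\dots,M\}^T$ defines a local policy $y_i^\lambda$ by

$$
y_i^1=\hat v_i,\qquad y_i^{t+1}=\mathrm{Proj}_{\mathcal X_i}\big(y_i^t-T^{-1/2}s_i^t\big),\qquad y_i^\lambda=\frac1T\sum_{t=1}^Ty_i^t .
$$

Here $s_i^t$ is a subgradient of $\psi_i^{[\lambda_t]}$ at $y_i^t$ with norm at most one, chosen by a fixed rule. The $K$ numbers

$$
u_i(\lambda,m)=\psi_i^{[m]}(y_i^\lambda)\in[0,1]
$$

can be computed from the record of agent $i$. Let $u(\lambda,m)$ be their average over all agents.

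Given estimates $\tilde u$ of these averages, consider the following selection problem, with ties broken by a fixed rule:

$$
\min_{\lambda,\,a'}\ \tilde u(\lambda,0)\quad\text{s.t.}\quad F(a')\le0,\quad \tilde u(\lambda,m)\le g^{[m]}(a')+3\eta\ \ \forall m\ge1. \tag{4}
$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold and $|\tilde u-u|\le\eta$ in every entry. Then (4) has a solution, and every solution satisfies

$$
f(y^\lambda,v)\le f^*+5\eta,\qquad u(\lambda,m)\le g^{[m]}(a')+4\eta\quad\forall m\ge1.
$$

**Proof.** Let $x^*$ solve (1). Nonexpansiveness of the projection and the subgradient inequality give, for any word,

$$
\psi_i^{[\lambda_t]}(y_i^t)-\psi_i^{[\lambda_t]}(x_i^*)\le\frac{\sqrt T}2\Big(\|y_i^t-x_i^*\|^2-\|y_i^{t+1}-x_i^*\|^2\Big)+\frac1{2\sqrt T}.
$$

The average of the right-hand side over $t=1,\dots,T$ is at most $T^{-1/2}\le\eta$.

Write $\psi^{[m]}(y)=\frac1N\sum_i\psi_i^{[m]}(y_i)$. Build a word $\lambda^*$ letter by letter, letting $\lambda_t^*$ maximize $\psi^{[m]}(y^t)-\psi^{[m]}(x^*)$ over $m\ge0$. By convexity, every $m\ge0$ satisfies

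$$
u(\lambda^*,m)-\psi^{[m]}(x^*)\le\frac1T\sum_{t=1}^T\Big(\psi^{[\lambda_t^*]}(y^t)-\psi^{[\lambda_t^*]}(x^*)\Big)\le\eta .
$$

Rounding and estimation each contribute at most $\eta$. Hence $(\lambda^*,(z,x^*))$ is feasible for (4), with objective at most $f^*+3\eta$. Since there are finitely many words, a minimizer exists. Passing from $\tilde u$ back to $u$, and from $\hat v$ back to $v$, proves the two bounds. ∎

Estimates obtained by sampling may be wrong, so the algorithm verifies the selected policy before applying it. Set

$$
w=\lceil2\eta^{-2}\ln(2K/\eta^2)\rceil .
$$

List the nodes in depth-first order on a spanning tree. Cut the list into consecutive groups of sizes between $w$ and $2w$, or use a single group if $N<w$.

**Algorithm 1** (Violation-free optimization by sampling and group verification)

1. Every agent applies $\bar x_i(z_i)$.
2. The public coins select $w$ agents independently and uniformly, regardless of the placement. Their records are sent to all agents.
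3. Every agent forms the sample averages $\tilde u$ and solves (4). If there is no solution, all agents keep the backup policy.
4. The agents of each group $W$ share their records. The group *passes* if
$$
\frac1{|W|}\sum_{i\in W}\Big(u_i(\lambda,m)-g_i^{[m]}(a_i')\Big)\le5\eta\qquad\forall m\ge1.
$$
5. The agents in failing groups are counted along the tree. If there are at most $\eta N$, all agents switch in a common round to (3) with $y=y^\lambda$.

In the stateless case, the count is omitted. All agents switch to (3), and those in failing groups take as $y_i$ the decision contained in $a_i'$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and a $(\delta,\tau)$-description with $M$ functions is given. On any connected network with random placement, Algorithm 1 is violation-free and $(\tau+\delta/\sigma)$-optimal. Its load is

$$
O\big(d\,\tau^{-4}\ln(3/\tau)\ln(2M)+\ln N\big).
$$

The term $\ln N$ is absent in the stateless case.

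**Proof.** *Feasibility.* The backup policy is feasible. Suppose the agents switch. Passing groups contribute at most $5\eta$ to $u(\lambda,m)-g^{[m]}(a')$, and failing groups contribute at most $\eta$. Replacing $\hat z$ by $z$ adds at most $\eta$. Thus (2) holds whatever the sample is, and Proposition 1 applies. In the stateless version, failing groups contribute zero, so (2) again holds.

*Cost.* By Hoeffding's inequality [22], the premise of Lemma 1 fails with probability at most $2Ke^{-2w\eta^2}\le\eta$. Condition on a sample for which it holds. Then $(\lambda,a')$ is fixed, and each group is a uniformly random subset of its size. The terms in step 4 lie in $[-1,1]$ and have population mean at most $4\eta$. Hoeffding's inequality without replacement shows that a group fails with probability at most $Me^{-w\eta^2/2}\le\eta^2$. A group containing all agents does not fail.

By Markov's inequality, the count exceeds $\eta N$ with probability at most $\eta$. The optimality gap never exceeds one, so its expectation is at most $5\eta+\delta/\sigma+2\eta$. In the stateless version, failing groups add at most $\eta^2$ to the expected cost, and the same bound holds.

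*Load.* The tree paths between consecutive nodes of the list use each link at most twice. Steps 2 and 4 therefore send $O(w)$ records over each link, where $w=O(\tau^{-4}\ln(2M))$. The count and the announcement of its outcome take $O(\ln N)$ bits. ∎

## 4 Necessity of separable descriptions

In Lemmas 2–4, Assumption 1 holds, $\gamma\in(0,1/9]$, and $\mathcal G$ is $(w,\kappa)$-divisible. We fix a violation-free algorithm with deviation at most $\epsilon$ and load at most $c$, where

$$
c\kappa\le\gamma^2. \tag{5}
$$

Let $W_1,W_2,\dots$ be the sets of agents placed in the groups of $\mathcal G$. Each $W_l$ is uniformly distributed among the sets of its size. Let $B_l$ collect the histories of the links leaving $W_l$.

Put $L=d\ln(3/\gamma)$. In this section, $\hat a_i$ denotes the rounding of $a_i$ to a fixed $\gamma$-net of $\mathcal A_i$ with at most $e^L$ points.

### 4.1 From communication to separable functions

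We first show that each execution provides an upper bound on $F$ that is separable over groups. This is where exact feasibility is used.

**Lemma 2.** Consider an execution with states $z$ and final decisions $x$, and put $o=(z,x)$. There are admissible functions $\Psi_l$ on $\prod_{i\in W_l}\mathcal A_i$, with $\Psi_l$ determined by $(\omega,B_l)$, such that for all $a$

$$
NF(a)\le\sum_l\Psi_l(a_{W_l})\le\sum_{i=1}^N\|a_i-o_i\|. \tag{6}
$$

**Proof.** Fix $\omega$. Let $R_l$ be the set of states and final decisions of group $W_l$ that occur in executions with boundary history $B_l$. It contains $o_{W_l}$.

Choose any $r_l\in R_l$ for each $l$, and give each group its data from an execution that produces $r_l$. On a link between two groups, the two chosen executions have the same history. By induction on the rounds, each group receives and sends the same messages as in its chosen execution. The combined outcome is therefore $(r_1,r_2,\dots)$. Since the algorithm is violation-free, $F\le0$ on $\prod_lR_l$.

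Let $\Psi_l$ be the pointwise supremum of all admissible functions that are nonpositive on $R_l$. Each of these functions is at most $\sum_{i\in W_l}\|a_i-o_i\|$. Hence $\Psi_l$ is finite and admissible, and the second inequality in (6) holds.

For the first inequality, we show by induction on $k$ that

$$
NF(a_{W_1},\dots,a_{W_k},r_{k+1},r_{k+2},\dots)\le\sum_{l\le k}\Psi_l(a_{W_l})
$$

for all $a$ and all $r_l\in R_l$. The case $k=0$ was just proved. Given the claim for $k$, regard the left-hand side minus the right-hand side as a function of block $k+1$. It is admissible and nonpositive on $R_{k+1}$, so it is at most $\Psi_{k+1}$. This is the claim for $k+1$. ∎

To pass from groups to single agents, we use that revealing a few variables makes random groups nearly independent. The next lemma is a version of the entropy argument in [17]. For discrete random variables $Y_1,\dots,Y_N$ and fixed sets $W$ and $S$, define

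$$
C(W\mid S)=\sum_{i\in W}H(Y_i\mid Y_S)-H(Y_W\mid Y_S).
$$

This is the expected relative entropy between the conditional law of $Y_W$ and the product of its marginals.

**Lemma 3.** If $H(Y_i)\le2L$ for all $i$, then there is a fixed set $S$ with $|S|\le2wL/\gamma^2$ and

$$
\mathbb E_\omega\sum_lC(W_l\mid S)\le\gamma^2N .
$$

**Proof.** Draw agents $i_1,i_2,\dots$ independently and uniformly. Put $S_k=\{i_1,\dots,i_k\}$ and $h_k=\mathbb E\,H(Y_{i_{k+1}}\mid Y_{S_k})$. The sequence $h_k$ is nonincreasing and lies in $[0,2L]$. With $J=\lceil2L/\gamma^2\rceil$, some $k\in\{0,w,\dots,(J-1)w\}$ therefore satisfies $h_k-h_{k+w}\le\gamma^2$.

A uniform set $W$ of size $n\le w$, independent of $S_k$, can be generated by adding uniformly chosen new elements to $\{i_{k+1},\dots,i_{k+n}\}$ until it has size $n$. The chain rule gives

$$
\mathbb E\,H(Y_W\mid Y_{S_k})\ge h_k+\dots+h_{k+n-1}\ge nh_{k+w}.
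$$

Also, $\mathbb E\sum_{i\in W}H(Y_i\mid Y_{S_k})=nh_k$. Hence $\mathbb E\,C(W\mid S_k)\le n\gamma^2$. Sum over the groups, and choose a value of $S_k$ for which the sum is at most its mean. ∎

We also use Marton's inequality [18] in the following form. Let $\mu$ be a product distribution on $n$ finite sets, and let $\Psi$ change by at most one when a single coordinate changes. Then every distribution $\nu$ satisfies

$$
|\mathbb E_\nu\Psi-\mathbb E_\mu\Psi|\le\sqrt{n\,\mathrm{KL}(\nu\|\mu)/2}. \tag{7}
$$

Call a pair $(a,a')$ *critical* if $F(a)>\epsilon+9\gamma$ and $F(a')\le0$. The key step is that one separable function distinguishes a fraction of the critical pairs that does not depend on $N$.

**Lemma 4.** For every finitely supported distribution on critical pairs, there is a separable function $g$ such that

$$
\mathbb P\big[g(\hat a)-g(\hat a')>4\gamma\big]\ge p:=\gamma\exp(-4wL^2/\gamma^2).
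$$

**Proof.** *Step 1: candidate functions.* Draw $(a,a')$ independently of $\omega$. Apply Lemma 3 to $Y_i=(\hat a_i,\hat a_i')$, and put $U=Y_S$. This variable takes at most $e^{2L|S|}\le\exp(4wL^2/\gamma^2)$ values.

Let $\mu_i$ and $\mu_i'$ be the conditional laws of $\hat a_i$ and $\hat a_i'$ given $U$. Define

$$
\Delta_i=\max\big\{\mathbb E_{\mu_i}\varphi-\mathbb E_{\mu_i'}\varphi:\ \varphi:\mathcal A_i\to[0,1]\text{ admissible}\big\}.
$$

A maximizer $g_i^U$ exists by the Arzelà–Ascoli theorem. The separable function $g^U=\frac1N\sum_ig_i^U$ satisfies

$$
\mathbb E\big[g^U(\hat a)-g^U(\hat a')\big]=\frac1N\,\mathbb E\sum_i\Delta_i. \tag{8}
$$

We show that this quantity exceeds $5\gamma$.

*Step 2: running the algorithm.* Use $a'$ as the data $(z,v)$. The nominal decision is feasible, so the outcome $o$ satisfies $\mathbb E\sum_i\|a_i'-o_i\|\le\epsilon N$. Let $\Psi_l$ be the functions of Lemma 2 for this execution.

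Draw $a''$ from the conditional law of $a$ given $U$, independently of $(a',\omega)$ given $U$. Then $F(\hat a'')>\epsilon+8\gamma$. The two inequalities in (6) yield

$$
\mathbb E\sum_l\Psi_l(\hat a''_{W_l})>(\epsilon+8\gamma)N,\qquad
\mathbb E\sum_l\Psi_l(\hat a'_{W_l})\le(\epsilon+\gamma)N. \tag{9}
$$

*Step 3: comparison within one group.* Condition on $\mathcal F_l=(\omega,U,B_l)$, which fixes $W_l$ and $\Psi_l$. Let $\nu_l$ and $\nu_l'$ be the conditional laws of $\hat a''_{W_l}$ and $\hat a'_{W_l}$. With products taken over $i\in W_l$, put

$$
D_l=\mathrm{KL}(\nu_l\,\|\otimes\mu_i),\qquad D_l'=\mathrm{KL}(\nu_l'\,\|\otimes\mu_i').
$$

When all other coordinates are fixed, $\Psi_l$ is admissible in $a_i$. Replacing one marginal at a time therefore gives

$$
\mathbb E_{\otimes\mu_i}\Psi_l-\mathbb E_{\otimes\mu_i'}\Psi_l\le\sum_{i\in W_l}\Delta_i .
$$

Applying (7) twice, we obtain

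$$
\mathbb E\big[\Psi_l(\hat a''_{W_l})-\Psi_l(\hat a'_{W_l})\mid\mathcal F_l\big]
\le\sum_{i\in W_l}\Delta_i+\sqrt{|W_l|D_l/2}+\sqrt{|W_l|D_l'/2}. \tag{10}
$$

*Step 4: bounding the relative entropies.* Fix $\omega$. By the choice of $a''$, the law $\nu_l$ is that of $\hat a_{W_l}$ given $U$. Relative entropy does not increase when each $Y_i$ is projected to one of its two components. Hence $\mathbb ED_l\le C(W_l\mid S)$.

The same argument applies to $\hat a'_{W_l}$ given $U$. Conditioning further on $B_l$ increases the expected relative entropy by the mutual information $I(\hat a'_{W_l};B_l\mid U)$, which is at most $H(B_l)$. Thus

$$
\mathbb ED_l'\le C(W_l\mid S)+H(B_l).
$$

Every link between groups appears in two boundary histories. By (5),

$$
\sum_lH(B_l)\le2\kappa Nc\ln2\le2\gamma^2N .
$$

Averaging over $\omega$ and using Lemma 3 gives $\mathbb E\sum_lD_l\le\gamma^2N$ and $\mathbb E\sum_lD_l'\le3\gamma^2N$.

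*Step 5: conclusion.* Sum (10) over $l$ and take expectations. By the Cauchy–Schwarz inequality, the square roots contribute at most $(\sqrt{1/2}+\sqrt{3/2})\gamma N<2\gamma N$. By (9), the left-hand side exceeds $7\gamma N$. Hence (8) exceeds $5\gamma$.

The difference $g^U(\hat a)-g^U(\hat a')$ is at most one, so it exceeds $4\gamma$ with probability at least $\gamma$. There are at most $\gamma/p$ functions $g^U$. By the union bound, one of them has the required property. ∎

### 4.2 The converse theorem

**Theorem 2.** Suppose Assumption 1 holds and the agents are placed uniformly at random on a $(w,\kappa)$-divisible network. Suppose a violation-free algorithm has deviation at most $\epsilon$ and load at most $c$. Then, for every $\gamma\in(0,1]$ with $c\kappa\le\gamma^2$,

$$
\ln M(\epsilon+9\gamma,\gamma)\le\frac{9\,w\,d^2\ln^2(3/\gamma)}{\gamma^2}.
$$

In particular, on a line and for $\epsilon\in(0,1]$,

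$$
\ln M(10\epsilon)\le18\,d^2\epsilon^{-4}\ln^2(3/\epsilon)\,c. \tag{11}
$$

**Proof.** If there is no critical pair, any single separable function is a description. This includes the case $\gamma>1/9$, since $F$ varies by at most one. Assume otherwise.

Only finitely many rounded pairs $(\hat a,\hat a')$ arise from critical pairs. Consider the game in which one player chooses such a pair, and the other chooses a separable $g$ and wins if $g(\hat a)-g(\hat a')>4\gamma$. The second player has only finitely many distinct winning sets, so the minimax theorem applies. By Lemma 4, there is a finitely supported distribution $\rho$ on separable functions that wins against every pair with probability at least $p$.

Define $\chi(t)=\min\{1,\max\{0,t/\gamma-3\}\}$. This function is $1/\gamma$-Lipschitz, vanishes for $t\le3\gamma$, and equals one for $t\ge4\gamma$. Draw $g^{[1]},\dots,g^{[M]}$ independently from $\rho$, and put

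$$
Z=\max_{(\hat a,\hat a')}\Big\{\mathbb E_\rho\,\chi\big(g(\hat a)-g(\hat a')\big)-\frac1M\sum_{m=1}^M\chi\big(g^{[m]}(\hat a)-g^{[m]}(\hat a')\big)\Big\}.
$$

Let $\xi_m$ be independent uniform signs. Symmetrization, the contraction inequality and Massart's lemma [23, Lemmas 26.2, 26.9 and 26.8] give

$$
\begin{aligned}
\mathbb EZ&\le\frac2{\gamma M}\,\mathbb E\max_{(\hat a,\hat a')}\sum_m\xi_m\big(g^{[m]}(\hat a)-g^{[m]}(\hat a')\big)\\
&\le\frac4{\gamma MN}\sum_{i=1}^N\mathbb E\max_{\hat a_i}\sum_m\xi_mg_i^{[m]}(\hat a_i)
\ \le\ \frac4\gamma\sqrt{\frac{2L}M}.
\end{aligned}
$$

The second inequality maximizes over all pairs of net points and uses separability. This removes the dependence on $N$.

Take $M=\lceil33L/(\gamma p)^2\rceil$. Then $\mathbb EZ<p$, so $Z<p$ for some sample. For this sample, every critical pair has an index $m$ with $g^{[m]}(\hat a)-g^{[m]}(\hat a')>3\gamma$. Undoing the rounding gives $g^{[m]}(a)-g^{[m]}(a')>\gamma$. The sample is therefore an $(\epsilon+9\gamma,\gamma)$-description. Since $L\ge1$ and $L/\gamma\ge9$,

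$$
\ln M\le\ln(34L/\gamma^4)+8wL^2/\gamma^2\le9wL^2/\gamma^2 .
$$

For a line, choose $\gamma=\epsilon$, $w=\lceil c/\epsilon^2\rceil\le2c/\epsilon^2$ and $\kappa=1/w$. ∎

On a square grid, blocks of side $\lceil2c/\gamma^2\rceil$ give a bound that is quadratic in $c$. On a line, Theorems 1 and 2 match.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $f_i=\|x_i-v_i\|$. For $\epsilon\in(0,1]$, let $c^*(\epsilon)$ be the least load of a violation-free $\epsilon$-optimal algorithm on a randomly ordered line. There are positive constants $C_1$ and $C_2$, depending only on $d$, $\epsilon$ and $\sigma$, such that

$$
C_1\ln M(10\epsilon)\ \le\ c^*(\epsilon)\ \le\ C_2\ln\big(2M(\sigma\epsilon/2)\big)+O(\ln N).
$$

The last term is absent in the stateless case. Hence a family of stateless constraints with common $d$ and $\sigma$ has load bounded independently of $N$ at every accuracy if and only if $M(\delta)$ is bounded independently of $N$ for every $\delta\in(0,1]$.

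**Proof.** The lower bound is (11). For the upper bound, apply Theorem 1 with $\delta=\sigma\epsilon/2$ and $\tau=\delta/10$, so that $\tau+\delta/\sigma\le\epsilon$. ∎

## 5 Extension to deterministic algorithms and arbitrary placements

In this section, we remove both the random placement and the coins. The sample is replaced by a deterministic summary, built by the merge-and-halve technique [21].

**Theorem 3.** Suppose Assumptions 1 and 2 hold and a $(\delta,\tau)$-description with $M$ functions is given. For every connected network and every placement, there is a deterministic, violation-free and $(\tau+\delta/\sigma)$-optimal algorithm with load

$$
O\Big(\tau^{-4}\ln(2M)\,\ln^3N\,\big(\ln N+d\ln(3/\tau)\big)\Big).
$$

It uses one upward and one downward pass on a spanning tree.

**Proof.** We use the notation of Section 3.2, in which the record of agent $i$ determines a vector $u_i\in[0,1]^K$.

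Given $2s$ such vectors, pair them and keep one from each pair at random. In each entry, twice the kept sum minus the full sum is a sum of $s$ independent symmetric terms in $[-1,1]$. By Massart's lemma, the expected maximum of its absolute value over the entries is at most $\sqrt{2s\ln(2K)}$. Some choice meets this bound, and it can be found by enumeration.

Set $s=\lceil\eta^{-2}\ln(2K)\log_2^2N\rceil$. Each node combines its own record, of weight one, with the weighted records received from its children. While it holds $2s$ records of the same weight $2^k$, it replaces them by $s$ records of weight $2^{k+1}$, chosen as above. It sends the remaining records to its parent, together with their weights and agent labels.

The total weight is $N$, and weight only moves to higher levels. Hence at most $N/(2s\,2^k)$ replacements occur at weight $2^k$ in the whole tree. Together, they change each entry of the weighted sum by at most $N\sqrt{\ln(2K)/(2s)}$. Replacements occur at no more than $\log_2N$ levels. The root therefore obtains estimates with $|\tilde u-u|\le\eta$.

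The root solves (4) and broadcasts $\lambda$. By Lemma 1, $g^{[m]}(z,y^\lambda)\le g^{[m]}(a')+5\eta$ for all $m\ge1$, and $f(y^\lambda,v)\le f^*+5\eta$. The agents apply the backup policy until a common final round and then switch to (3) with $y=y^\lambda$. Proposition 1 gives feasibility and the cost bound.

Each link carries at most $2s(1+\log_2N)$ records of $O(\ln N+d\ln(3/\tau))$ bits each, and the word takes $O(T\ln(2M))$ bits. ∎

**Corollary 2.** Consider a family of problems indexed by $N$ that satisfy Assumptions 1 and 2 with common $d$ and $\sigma$. The following are equivalent, where the polylogarithmic bounds may depend on the accuracy.

- i) For every $\epsilon\in(0,1]$, a violation-free algorithm on a randomly ordered line has deviation at most $\epsilon$ and load $\mathrm{polylog}(N)$.
- ii) For every $\delta\in(0,1]$, $\ln M(\delta)\le\mathrm{polylog}(N)$.
- iii) For every $\epsilon\in(0,1]$, there are deterministic, violation-free and $\epsilon$-optimal algorithms with load $\mathrm{polylog}(N)$, uniformly over connected networks, placements and costs satisfying Assumption 1-iii).

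**Proof.** Theorem 2 shows that i) implies ii). Theorem 3, with $\delta=\sigma\epsilon/2$ and $\tau=\delta/10$, shows that ii) implies iii). Taking $f_i=\|x_i-v_i\|$ in iii) gives i). ∎

## 6 Examples

### 6.1 Control barrier functions

Consider the dynamics $\dot z_i=x_i$ with differentiable barrier functions $h^{[1]},\dots,h^{[M]}$. As in [1], the safety filter imposes

$$
F(z,x)=\max_m\big\{-\nabla h^{[m]}(z)^Tx-h^{[m]}(z)\big\}\le0 .
$$

Suppose the barriers are concave and positive at a common configuration $q$. Suppose also that $\mathcal X_i$ contains $q_i-\mathcal Z_i$. Then $\bar x_i=q_i-z_i$ satisfies Assumption 2, because

$$
\nabla h^{[m]}(z)^T(q-z)+h^{[m]}(z)\ge h^{[m]}(q)>0 .
$$

In the experiment of [1], one may take $q_i=(0.65,0.65)$. This backup policy remains valid at the states where the rank condition of [1] fails.

Now let the local sets be compact and uniformly bounded, with convex input sets, and let each barrier be an average of local terms with uniformly bounded and Lipschitz gradients. After scaling, Assumption 1-i) and ii) hold, and the $M$ conditions are their own description. At fixed accuracy, dimension and margin, Theorem 1 gives $O(\log M+\log N)$ bits per link for each evaluation of the filter.

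For comparison, the methods in [1,3] exchange on the order of $M$ real numbers per update when the constraints are dense. The saving relies on the coefficients being public functions of low-dimensional private states, which those methods do not require.

### 6.2 A nonseparable disagreement constraint

Let $\mathcal X_i=[0,1]$, and let $P$ be a symmetric stochastic matrix that describes interactions among the agents. It is unrelated to the communication network. Consider the stateless constraint

$$
F(x)=\frac1{2N}\,x^T(I-P)x-\frac1{16}\le0 . \tag{12}
$$

The function $NF$ is convex and its partial derivatives lie in $[-1,1]$. Assumption 2 holds with $\bar x=0$ and $\sigma=1/16$.

**Proposition 2.** For the constraint (12):

- i) If at most $r$ eigenvalues of $P$ exceed $\tau$ in modulus, then $M(4\tau,\tau)\le1+(3/\tau)^r$.
- ii) If $P$ averages within $r$ clusters of equal even size, then $M(\delta,\tau)\ge e^{r\tau^2/2}$ for every $\delta<1/16$.

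**Proof.** i) Project the cube onto the corresponding eigenspace. Choose a set $\mathcal Y\subset[0,1]^N$ of at most $(3/\tau)^r$ points whose projections form a $\tau\sqrt N$-net of the image. Then every $y'\in[0,1]^N$ has some $y\in\mathcal Y$ with $\|Py-Py'\|\le2\tau\sqrt N$.

Use the separable functions $\|x\|^2/(2N)$ and $1-\langle Py,x\rangle/N$ for $y\in\mathcal Y$. With $y'=(x+x')/2$,

$$
F(x)-F(x')=\frac{\|x\|^2-\|x'\|^2}{2N}-\frac1N\langle Py',x-x'\rangle .
$$

Under the premise of Definition 2, the first term is at most $\tau$. Replacing $y'$ by its net point shows that the second term, with its sign, is at most $\tau+2\tau$.

ii) Split each cluster into two halves. Independently for each cluster, let $x'$ be all zeros or all ones with equal probability, and let $x$ be the indicator of a uniformly chosen half. Then $F(x')=-1/16$ and $F(x)=1/16$. A description must therefore contain, for every outcome, a function with $g(x)-g(x')>\tau$.

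Each $x_i$ has the same law as $x_i'$. For a fixed separable $g$, the difference $g(x)-g(x')$ is thus an average of $r$ independent mean-zero terms in $[-1,1]$. It exceeds $\tau$ with probability at most $e^{-r\tau^2/2}$. The union bound completes the proof. ∎

For $r$ clusters and fixed $\epsilon<1/160$, Corollary 1 gives $c^*(\epsilon)=\Theta(r)$. The optimal load thus ranges from constant to linear in $N$. In contrast, if all eigenvalues of $P$ except one have modulus at most $\sigma\epsilon/20$, then the load is independent of $N$. This case includes expander graphs whose degree depends only on $\epsilon$.

**Remark 2.** The case of $r=N/2$ pairs shows the role of the hypotheses in Theorem 2. Fix $\epsilon<1/160$, so that $\ln M(10\epsilon)=\Omega(N)$. Suppose the agents know $F(v)$ to within $\epsilon/64$. They apply $(1-\epsilon/2)v$ if the estimate is at most $\epsilon/64$, and apply zero otherwise. By convexity, this rule is feasible, and its deviation is at most $\epsilon/2$. The estimate can be obtained in three ways.

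- i) If partners are neighbors, they exchange rounded values and the squared differences are summed along a tree, with load $O(\log N)$. So the theorem fails for tailored placements and on complete networks.
- ii) On a square grid, routing each value to the partner first along a row and then along a column gives load $O(\sqrt N)$. So the quadratic dependence on $c$ for grids cannot be improved.
- iii) Sampling $O(\epsilon^{-2}\log(1/\zeta))$ pairs gives the estimate with probability $1-\zeta$, at a load independent of $N$. So the theorem fails if any fixed positive probability of violation is allowed. On a randomly ordered line, excluding violations raises the load from a constant to $\Omega(N)$.

## 7 Conclusion

This work characterized the communication needed to enforce a publicly known, convex and Lipschitz coupling constraint without violation on a randomly ordered line. Small load forces an approximate description by few separable functions. Given a strictly feasible backup policy, such a description in turn yields a violation-free algorithm on every connected network, with no rank condition.

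Several questions remain. The dependence on the accuracy has not been optimized, and solving (4) may be computationally expensive. The sufficiency results need a margin and therefore exclude coupling equalities. We also do not know whether the polylogarithmic factor for arbitrary placements is necessary.
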